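# A Judge Need Only Be Right About the Comparator: Near-Optimal Auditing in Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge can be accurate on good behavior and still be easy to exploit with bad behavior. We show that, given a budget of ground-truth audits, only the first property matters for regret. Consider a contextual bandit with rewards in $[0,1]$, $K$ actions, $N$ policies, $T$ rounds and at most $B$ audits. An adaptive adversary may choose the contexts, rewards and judge scores. We give an algorithm whose regret is, with high probability and against every policy $\pi$ simultaneously,

$$\widetilde O\Big(\sqrt{KT\log N}+T\sqrt{K\epsilon_\pi\log N/B}+KT\log N/B\Big).$$

Here $\epsilon_\pi$ is the judge's mean squared error on the actions of $\pi$ alone. It need not be known, and nothing is assumed about the judge on other actions. All three terms are necessary up to logarithmic factors. If the judge is exact on the best policy, about $\sqrt{KT\log N}$ audits give the regret rate of full supervision. By contrast, every rule that audits independently of the selected action needs $\Omega(T)$ audits for $O(\sqrt T)$ regret against an adaptive adversary, already with two actions. The algorithm also selects among recalibrations of the judge at logarithmic cost. Its running time is linear in the size of the class.

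## 1 Introduction

A system trained on judge scores drifts toward the outputs that the judge overrates (Gao et al., 2023). A small error across all actions is therefore a doubtful assumption, since a single exploit violates it. It is more plausible that the judge scores *some good policy* accurately. The learner does not know which policy this is, and by scores alone it may look worse than the exploits around it.

Anonymous (2027) model this setting as a contextual bandit with a free proxy reward and a hard budget $B$ of clean audits. For linear rewards, their uniformly auditing algorithm PACE-U has regret $\widetilde O(dT/\sqrt B)$. Their refinement for low-noise judges requires a known noise bound at every action, and it still contains a term of order $T/\sqrt B$. They leave the value of adaptive auditing unproved. Two questions remain: *which of the judge's errors must the learner pay for, and where should it audit?*

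We answer both for bounded rewards and finite policy classes. The learner pays only for errors on the policy it is compared with, and it should audit the actions it was unlikely to play.

Our contributions are:

- **Algorithm.** Inverse-Odds Auditing (IOA) audits with odds inversely proportional to the probability of the selected action. It charges each policy for the noise in that policy's own estimate.
- **Upper bound.** IOA attains the bound in the abstract without any realizability assumption (Theorem 1). The factor $K$ can be replaced by a bound on density ratios to a reference policy, so the action set may be infinite.
- **Lower bound.** The rate is minimax optimal up to logarithms at every budget and error level, even in stochastic environments (Theorem 2(i)).
- **Separation.** With a judge that is exact on the optimal policy, audit rules that ignore the selected action can be forced to incur regret $\Omega(T/\sqrt B)$. On the same instances IOA has regret $\widetilde O(\sqrt T+T/B)$ (Theorem 2(ii)). Both audit rules of Anonymous (2027) are of the former kind.

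## 2 Related Works

**Online Learning with Audited Surrogates.** Besides Anonymous (2027), the closest work is Lee & Kosorok (2026). Their main bound for finite policy classes is $\widetilde O(T\sqrt{K\log N/B})$, with a matching lower bound. It does not depend on the surrogate's accuracy, although they give a condition under which a learned residual score lowers the acquisition cost. They already audit in proportion to a score that scales as the inverse action probability, and the shape of our rule should be credited to them. Their rate is the case $\epsilon_\pi=1$ of ours.

Ao et al. (2026) study best-arm identification with audits. Ghasemi & Crowley (2026) learn which evaluators to trust, and Wu (2026) learns where verification is informative. Rangi et al. (2022) obtain bounds in terms of the total corruption over all arms, in a model with unpaired verification. To our knowledge, no earlier bound depends on the judge only through its error on the comparator.

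**Reward Hacking and Coverage.** Dandapanthula et al. (2026) choose an offline labeling distribution that covers all policies the optimizer might reach. Our reference policy plays a similar role, but our guarantee needs no small error on those policies. The gain resembles the passage from all-policy to single-policy coverage in offline reinforcement learning (Rashidinejad et al., 2021).

**Adaptive Regret Bounds.** Cesa-Bianchi et al. (2005) prove small-loss bounds for label-efficient prediction, where a query reveals the losses of all actions. Wei et al. (2020) study contextual bandits with loss predictors. There the true loss is always observed, and prediction error is measured at the worst action.

We borrow several tools:

- the augmented estimator of Robins et al. (1994);
- implicit exploration (Neu, 2015);
- the product update of Cesa-Bianchi et al. (2007);
- multi-scale weights with a second-order correction (Chen et al., 2021).

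To obtain a high-probability bound free of the *learner's* variance, we add rising caps on the weights. They create negative regret, in the spirit of the increasing learning rates of Agarwal et al. (2017) and Lee et al. (2020).

## 3 Problem Formulation

Let the action set be countable and let $1\le B\le T$. Round $t$ proceeds as follows.

1. The environment, knowing all earlier rounds, picks a context $x_t$. For each action $a$ it picks a joint law $Q_t(a)$ of a judge report $Z$ and a clean reward $R^c\in[0,1]$.
2. The learner sees $x_t$ and plays $A_t$. A pair $(Z_t,R_t^c)\sim Q_t(A_t)$ is drawn, and the learner sees $Z_t$.
3. The learner chooses $M_t\in\{0,1\}$ and sees $R_t^c$ if $M_t=1$.

We require $\sum_tM_t\le B$ on every path. The report may be one score, the scores of a panel, or any other cheap information. Let $\mu_t(a)$ be the mean of $R^c$ under $Q_t(a)$. The clean regret against a possibly randomized policy $\pi$ is

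$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\Big(\sum_a\pi(a\mid x_t)\mu_t(a)-\mu_t(A_t)\Big).$$

The learner is given $N$ *hypotheses* $(\pi_j,h_j)$. Each consists of a policy and a calibrator $h_j(x,a,Z)\in[0,1]$ that predicts the clean reward. With a single uncalibrated judge, $h_j=Z$. With a policy class $\Pi$ and a calibrator class $\mathcal H$, take all $N=|\Pi||\mathcal H|$ pairs. The error of hypothesis $j$ is

$$\mathcal E_j=\sum_{t=1}^Te_{t,j},\qquad e_{t,j}=\sum_a\pi_j(a\mid x_t)\,\mathbb E_{Q_t(a)}\big(R^c-h_j(x_t,a,Z)\big)^2 .$$

The quantity $\epsilon_\pi$ in the abstract is $\mathcal E_j/T$. For binary scores and rewards, $\mathcal E_j$ is the sum over rounds of the probability that the judge misgrades $\pi_j$.

We assume a known reference policy $\nu$ and a known $C\ge1$ such that

$$\pi_j(a\mid x)\le C\,\nu(a\mid x)\quad\text{for all }j,a,x.\tag{1}$$

With at most $K$ actions per context, the uniform $\nu$ gives $C=K$. We discard actions with $\nu(a\mid x)=0$, and omit $x_t$ from the notation when it is clear.

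## 4 Method

Fix $\delta\in(0,1/4)$ and set

$$m=\lceil\log_2T\rceil,\qquad \kappa=2\log\frac{(m+1)(m+2)}{\delta},\qquad L=2\log N+7(m+1)\kappa,$$

$$p=\frac{B}{2T},\qquad \gamma=\min\Big\{p,\sqrt{CL/T}\Big\},\qquad \eta_k=\frac{2^{-k}\gamma}{4C}\quad(0\le k\le m).$$

Thus $L$ is $2\log N$ plus a term polylogarithmic in $T$ and $1/\delta$. IOA keeps a probability vector $(w_{t,j,k})$ over hypotheses $j$ and scales $k$, together with a cap $\omega_{t,k}$ for each scale. Initially $w_{1,j,k}\propto4^{-k}$ and $\omega_{1,k}=4^{-k}$. Write $w_{t,j}=\sum_kw_{t,j,k}$ and $W_{t,k}=\sum_jw_{t,j,k}$.

### 4.1 Action and Audit Selection

IOA draws $A_t$ from $P_t=\sum_jw_{t,j}\pi_j$. It then draws $M_t\sim\mathrm{Bernoulli}(\rho_t(A_t))$, where

$$\rho_t(a)=\frac{p\,\nu(a)}{P_t(a)+p\,\nu(a)}.\tag{2}$$

A rarely played action is audited almost every time it is played. A frequently played action receives about $p\nu(a)$ audits per round, however popular it becomes. If a $(B+1)$-th audit is ever drawn, IOA refuses it and follows $\nu$ without audits from then on.

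### 4.2 Estimator Construction

With $\hat h_{t,j}=h_j(x_t,A_t,Z_t)$, the loss of hypothesis $j$ is estimated by

$$z_{t,j}=\frac{\pi_j(A_t)}{P_t(A_t)+\gamma\nu(A_t)}\Big(1-\hat h_{t,j}-\frac{M_t}{\rho_t(A_t)}\big(R_t^c-\hat h_{t,j}\big)\Big).\tag{3}$$

Under rule (2), the variance that auditing adds to $z_{t,j}$ is at most $Ce_{t,j}/p$, whatever the current weights are. Exploits can attract the learner, but they cannot degrade its estimate of an accurately judged policy.

### 4.3 Weight Update with Rising Caps

Set

$$\tilde w_{t,j,k}=w_{t,j,k}\big(1-\eta_kz_{t,j}-\eta_k^2z_{t,j}^2\big),\qquad \widetilde W_{t,k}=\sum_j\tilde w_{t,j,k}.$$

Let $\lambda_t$ be the smallest solution of $\sum_k\min\{\omega_{t,k},\widetilde W_{t,k}e^{\eta_k\lambda}\}=1$. Then update

$$\beta_{t,k}=\Big[\eta_k\lambda_t+\log\frac{\widetilde W_{t,k}}{\omega_{t,k}}\Big]_+,\quad w_{t+1,j,k}=\tilde w_{t,j,k}e^{\eta_k\lambda_t-\beta_{t,k}},\quad \omega_{t+1,k}=\omega_{t,k}\Big(1+\frac{\beta_{t,k}}{\kappa}\Big).\tag{4}$$

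The quadratic term makes each hypothesis pay for its own noise. A scale that presses against its cap pays a further penalty $\beta_{t,k}$, and its cap rises. These penalties cover the random fluctuations that the learner later suffers by following that scale. A round takes $O(N(m+1))$ operations and one scalar root search.

## 5 Fundamental Limits and Theoretical Analysis

**Theorem 1 (Comparator-Only Guarantee).** *Assume (1). In every environment of Section 3, IOA uses at most $B$ audits. With probability at least $1-4\delta$, simultaneously for all $j$,*

$$\mathrm{Reg}(\pi_j)\le6\sqrt{CLT}+9\sqrt{\frac{CLT\,\mathcal E_j}{B}}+\frac{8CLT}{B}.\tag{5}$$

*In particular, $\mathrm{Reg}(\pi_j)\le23\sqrt{CLT}$ for every $j$ with $B\ge\max\{\sqrt{CLT},\mathcal E_j\}$.*

The right side of (5) is the same whether the judge is perfect off the support of $\pi_j$ or adversarial there. Since $\mathcal E_j\le T$, the same run also has regret $O(T\sqrt{CL/B})$ against every policy in the class, even if the judge is useless.

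A learner is *action-blind* if, given its observed history and $x_t$, it draws $M_t$ independently of $A_t$ and of the current feedback. Its audit probability $p_t$ may be any function of that history and $x_t$. Uniform auditing is action-blind, and so is the learned context-risk rule of PACE (Anonymous, 2027).

**Theorem 2 (Limits of Auditing a Judge).** *Let $1\le B\le T$. All learners below use at most $B$ audits, and the judge reports a score in $[0,1]$, with $h=Z$.*

*(i) **(Minimax Lower Bound).** Let $K\ge2$, $n\ge1$ and $\epsilon\in[0,1]$. Let $\Pi$ consist of the $N=K^n$ maps from $n$ contexts to $K$ actions. For every learner there is an i.i.d. environment whose optimal policy $\pi^\star\in\Pi$ has error at most $\epsilon T$, and in which*

$$\mathbb E\,\mathrm{Reg}(\pi^\star)\ge\frac1{768}\min\Big\{T,\ \sqrt{KnT}+T\sqrt{\frac{Kn\epsilon}{B}}+\frac{KnT}{B}\Big\}.$$

*(ii) **(Action-Blind Auditing).** There is a class of $\lceil\sqrt B\rceil+1$ policies on two actions with the following property. For every action-blind learner there is a noiseless adaptive environment in which some $\pi^\star$ in the class is optimal in every round and has error zero, and yet*

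$$\mathbb E\,\mathrm{Reg}(\pi^\star)\ge\frac{T}{40\sqrt B}.$$

*If the learner always has $p_t\le2B/T$, the environment can be taken oblivious.*

*(iii) **(Unbiased versus Exact Judges).** There are two i.i.d. two-armed environments such that the judge is unbiased in mean on both arms in the first, and exact on the optimal arm in the second. Every learner has expected regret at least $T/(32\sqrt B)$ in one of them.*

With $\delta$ of order $1/T$, Theorem 1 matches part (i) after replacing $n=\log N/\log K$ by $\log N+\log^2T$. In the nontrivial range $Kn\le T$, the budget needed for the fully supervised rate is therefore

$$B=\widetilde\Theta\big(\sqrt{KT\log N}+\mathcal E(\pi^\star)\big).$$

Part (ii) shows that the audit must be coupled with the action. At $B=\sqrt T$, an action-blind learner can be forced to regret $\Omega(T^{3/4})$, while IOA has regret $\widetilde O(\sqrt T)$.

Part (iii) explains why (5) involves squared error and not mean bias. Anonymous (2027) prove that a robust learner with uniform audits cannot fully exploit a noisy unbiased judge. Part (iii) shows that no learner with guarantee (5) can do so, however it audits.

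**Comparison with linear calibration.** The next result specializes Theorem 1 to the model of PACE-U.

**Corollary 1.** *Suppose there are at most $K$ actions per round and the report is a proxy reward $R^p$. Suppose $R^c\in[0,1]$ and $R^p-R^c$ have means $\phi^\top\theta_c$ and $\phi^\top\theta_b$, where the observed features $\phi$ and both parameters lie in the unit ball of $\mathbb R^d$. Let $\tau_\star^2$ bound the variance of $R^p-R^c$ at actions within $2/T$ of optimal. Without knowing $\tau_\star$, IOA achieves, with probability at least $1-4\delta$, regret*

$$\widetilde O\big(\sqrt{KdT}+\tau_\star T\sqrt{Kd/B}+KdT/B\big)$$

*against the best action of each round.*

The bound for PACE-U is $\widetilde O(d\sqrt T+(\tau d+\sqrt d)T/\sqrt B)$, where $\tau$ is a known noise bound at all actions. For $K\le d$ and $B\ge K^2d$, each of our terms is at most its counterpart, and no $T/\sqrt B$ term remains when $\tau_\star=0$. Their bound, unlike Corollary 1, also covers arbitrarily large action sets and unbounded sub-Gaussian noise.

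## 6 Conclusion

For a finite class with bounded coverage, the minimax cost of learning from an audited judge is determined, up to logarithms, by the judge's error on the comparator. Exploits elsewhere add nothing to the bound, provided that audits are coupled with actions. Our results are theoretical, and IOA enumerates its hypotheses. Whether an oracle-efficient algorithm can attain (5) remains open.

## A Proof of Theorem 1

### A.1 Notation and proof objective

We analyze IOA without the refusal rule and restore that rule at the end. Let $\mathbb E_t$ condition on earlier rounds and on the environment's choices in round $t$. Put $\ell_t(a)=1-\mu_t(a)$, and extend $\ell_t$ linearly to distributions over actions. Write

$$\bar z_{t,j}=\mathbb E_tz_{t,j},\qquad s_{t,j}=\mathbb E_tz_{t,j}^2,\qquad G=C/\gamma,$$

so that $\eta_kG\le1/4$. Lemma 1 bounds the moments of each estimate by quantities belonging to that hypothesis. Lemma 2 bounds regret by the comparator's moments alone.

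### A.2 Auxiliary bounds

**Lemma 1 (Moments under Inverse-Odds Auditing).** *We have $\mathbb E_tM_t\le p$ and $|z_{t,j}|\le G$. Moreover, there are $b_{t,j}\ge0$ with*

$$\bar z_{t,j}=\ell_t(\pi_j)-b_{t,j},\qquad\sum_jw_{t,j}b_{t,j}\le\gamma,\qquad s_{t,j}\le Gb_{t,j}+\frac Cpe_{t,j}.$$

*Proof.* We drop the index $t$. First, $\mathbb EM=\sum_aP(a)\rho(a)\le\sum_ap\nu(a)=p$.

Let $y_j$ be the expression in large parentheses in (3). If $M=0$, then $y_j\in[0,1]$. If $M=1$, then

$$y_j=(1-\hat h_j)(1-1/\rho)+(1-R^c)/\rho\in[1-1/\rho,\ 1/\rho].$$

Hence $|y_j|\le1/\rho$. By (1) and $\gamma\le p$,

$$|z_j|\le\frac{C\nu}{P+\gamma\nu}\cdot\frac{P+p\nu}{p\nu}\le\frac C\gamma .$$

Given $(A,Z,R^c)$, the variable $y_j$ has mean $1-R^c$ and variance $(1/\rho-1)(R^c-\hat h_j)^2$, where $1/\rho-1=P/(p\nu)$. The formula for the mean therefore holds with

$$b_j=\sum_a\pi_j(a)\ell(a)\frac{\gamma\nu(a)}{P(a)+\gamma\nu(a)}.$$

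Averaging over $j$ gives $\sum_jw_jb_j\le\sum_a\frac{P(a)\gamma\nu(a)}{P(a)+\gamma\nu(a)}\le\gamma$.

Let $d_j(a)=\mathbb E_{Q(a)}(R^c-h_j)^2$. Since $(1-R^c)^2\le1-R^c$,

$$s_j\le\sum_a\frac{P(a)\pi_j(a)^2}{(P(a)+\gamma\nu(a))^2}\Big(\ell(a)+\frac{P(a)d_j(a)}{p\nu(a)}\Big)\le\sum_a\frac{\pi_j(a)^2\ell(a)}{P(a)+\gamma\nu(a)}+\sum_a\frac{\pi_j(a)^2d_j(a)}{p\nu(a)}.$$

In each of the last two sums, bound one factor $\pi_j(a)$ by $C\nu(a)$. This gives $Gb_j+Ce_j/p$. ∎

**Lemma 2 (Aggregation without the Learner's Variance).** *For any adapted sequence with $|z_{t,j}|\le G$, update (4) is well defined. With probability at least $1-2\delta$, for all $j$ and $k$,*

$$\sum_t\sum_iw_{t,i}\bar z_{t,i}\le\sum_t\big(\bar z_{t,j}+4\eta_ks_{t,j}\big)+\frac L{\eta_k}.$$

*Proof.* Let $f(x)=1-x-x^2$. For $|x|\le1/4$ we use

$$|\log f(x)|\le2|x|,\qquad e^{-x-x^2}\le1-x,\qquad 1/f(x)\le1+x+4x^2.\tag{6}$$

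The first two inequalities are elementary. The third follows from $(1+x+4x^2)f(x)=1+x^2(2-5x-4x^2)\ge1$.

**Step 1: The update and the total penalty.** Suppose the weights in round $t$ are positive, sum to one, and satisfy $W_{t,k}\le\omega_{t,k}$. This holds for $t=1$. By (6),

$$e^{-2\eta_kG}\le\widetilde W_{t,k}/W_{t,k}\le e^{2\eta_kG}.$$

The function defining $\lambda_t$ is continuous and nondecreasing. It tends to $0$ at $-\infty$, and at $\lambda=2G$ it is at least $\sum_kW_{t,k}=1$. So $\lambda_t$ exists and $\lambda_t\le2G$. Consequently $\beta_{t,k}\le4\eta_kG\le1$.

Since $W_{t+1,k}=\min\{\omega_{t,k},\widetilde W_{t,k}e^{\eta_k\lambda_t}\}$, the induction hypothesis holds in round $t+1$.

If $\beta_{t,k}>0$, then $\omega_{t,k}=W_{t+1,k}\le1$. Since $\kappa\ge4$, the caps never exceed $2$. Also, in every round,

$$W_{t+1,k}\beta_{t,k}=\omega_{t,k}\beta_{t,k}=\kappa(\omega_{t+1,k}-\omega_{t,k}).\tag{7}$$

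Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain

$$\sum_t\beta_{t,k}\le2\kappa\log\frac{\omega_{T+1,k}}{\omega_{1,k}}\le2\kappa(2k+1)\log2.\tag{8}$$

**Step 2: A potential inequality.** Let $\Phi_t=\sum_kW_{t,k}/\eta_k\ge0$. From (4) and $e^x\ge1+x$,

$$\tilde w_{t,j,k}\ge w_{t+1,j,k}(1+\beta_{t,k}-\eta_k\lambda_t).$$

Divide by $\eta_k$ and sum over $j$ and $k$:

$$\Phi_t-\sum_{j,k}w_{t,j,k}(z_{t,j}+\eta_kz_{t,j}^2)\ge\Phi_{t+1}-\lambda_t+\sum_k\frac{W_{t+1,k}\beta_{t,k}}{\eta_k}.$$

Summing over $t$ and applying (7) gives

$$\sum_{t,j,k}w_{t,j,k}(z_{t,j}+\eta_kz_{t,j}^2)\le\Phi_1+\sum_t\lambda_t-\kappa\sum_k\frac{\omega_{T+1,k}-\omega_{1,k}}{\eta_k}.\tag{9}$$

**Step 3: The caps pay for the learner's fluctuations.** Fix $k$ and a level $u\in\{2^{-2k},2^{-2k+1},\dots,2\}$. Define

$$\alpha_{t,j}=\mathbf 1\{\omega_{t,k}\le u\}\,w_{t,j,k}/u .$$

These coefficients are known before round $t$, and $\sum_j\alpha_{t,j}\le1$. Let $v_{t,j}=\eta_kz_{t,j}+\eta_k^2z_{t,j}^2$. By convexity and (6),

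$$\exp\Big(-\sum_j\alpha_{t,j}v_{t,j}\Big)\le1+\sum_j\alpha_{t,j}(e^{-v_{t,j}}-1)\le1-\eta_k\sum_j\alpha_{t,j}z_{t,j}.$$

Therefore $\mathbb E_t\exp\big(\sum_j\alpha_{t,j}(\eta_k\bar z_{t,j}-v_{t,j})\big)\le1$. By Markov's inequality,

$$\sum_{t,j}\alpha_{t,j}(\eta_k\bar z_{t,j}-v_{t,j})\le\kappa/2$$

except with probability $e^{-\kappa/2}$. There are $(m+1)(m+2)$ pairs $(k,u)$, so all these bounds hold with probability at least $1-\delta$.

On that event, for each $k$ choose $u$ with $\omega_{T+1,k}\le u\le2\omega_{T+1,k}$. The caps are nondecreasing, so every indicator equals one. Hence

$$\sum_{t,j}w_{t,j,k}\big(\bar z_{t,j}-z_{t,j}-\eta_kz_{t,j}^2\big)\le\frac{\kappa\,\omega_{T+1,k}}{\eta_k}.$$

Sum over $k$ and add (9). The final caps cancel. Since $\Phi_1\le\sum_k\omega_{1,k}/\eta_k\le2/\eta_0$,

$$\sum_{t,i}w_{t,i}\bar z_{t,i}\le\sum_t\lambda_t+\frac{2(1+\kappa)}{\eta_0}.\tag{10}$$

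**Step 4: The comparator.** Fix $(j,k)$ and write $f_t=f(\eta_kz_{t,j})$. By (6),

$$\mathbb E_tf_t^{-1}\le\exp\big(\eta_k\bar z_{t,j}+4\eta_k^2s_{t,j}\big).$$

Apply Markov's inequality with failure probability $\delta w_{1,j,k}$, and take a union bound. With probability at least $1-\delta$, for all $(j,k)$,

$$-\sum_t\log f_t\le\sum_t\big(\eta_k\bar z_{t,j}+4\eta_k^2s_{t,j}\big)+\log\frac1{\delta w_{1,j,k}}.$$

On the other hand, $1\ge w_{T+1,j,k}=w_{1,j,k}\prod_tf_te^{\eta_k\lambda_t-\beta_{t,k}}$. Therefore

$$\eta_k\sum_t\lambda_t\le\sum_t\big(\eta_k\bar z_{t,j}+4\eta_k^2s_{t,j}\big)+2\log\frac1{w_{1,j,k}}+\log\frac1\delta+\sum_t\beta_{t,k}.$$

Now combine this with (8), (10), $\eta_k\le\eta_0$ and $1/w_{1,j,k}\le4^{m+1}N$. The total coefficient of $1/\eta_k$ is at most

$$2\log N+2(m+1)\log4+\log\tfrac1\delta+2\kappa(2m+1)\log2+2(1+\kappa).$$

This is at most $L$, because $\kappa\ge4$ and $\kappa\ge2\log(1/\delta)$. ∎

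### A.3 Proof of Theorem 1

**Step 1: Combining the lemmas.** Since $4\eta_kG\le1$, Lemma 1 gives

$$\bar z_{t,j}+4\eta_ks_{t,j}\le\ell_t(\pi_j)+\frac{4\eta_kC}{p}e_{t,j},\qquad\sum_iw_{t,i}\bar z_{t,i}\ge\ell_t(P_t)-\gamma .$$

Let $V_j=4C\mathcal E_j/p$. On the event of Lemma 2, for all $j$,

$$\sum_t\big(\ell_t(P_t)-\ell_t(\pi_j)\big)\le\gamma T+\min_k\Big(\eta_kV_j+\frac L{\eta_k}\Big).$$

**Step 2: Choosing the scale.** Let $\eta^\star=\sqrt{L/V_j}\in(0,\infty]$. Since $V_j\le T/\eta_0$ and $\eta_0\le1\le L$, we have $\eta^\star\ge\sqrt{\eta_0/T}\ge\eta_m$. Take the largest $\eta_k\le\eta^\star$. Either $k=0$ or $\eta_k>\eta^\star/2$, so the minimum is at most

$$3\sqrt{LV_j}+\frac L{\eta_0}=6\sqrt{\frac{CL\mathcal E_j}p}+\frac{4CL}\gamma .$$

Substituting $p$ and $\gamma$ yields

$$\sum_t\big(\ell_t(P_t)-\ell_t(\pi_j)\big)\le5\sqrt{CLT}+9\sqrt{\frac{CLT\mathcal E_j}B}+\frac{8CLT}B.$$

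By the Azuma–Hoeffding inequality, $\sum_t(\ell_t(A_t)-\ell_t(P_t))\le\sqrt{T\log(1/\delta)/2}\le\sqrt{CLT}$ with probability at least $1-\delta$. This proves (5) without the refusal rule, with probability at least $1-3\delta$.

**Step 3: The hard budget.** If $B<6\log(1/\delta)$, then $B\le L$, so the right side of (5) exceeds $T$ and there is nothing to prove. Otherwise, $\mathbb E_t2^{M_t}\le e^p$ gives

$$\Pr\Big(\sum_tM_t>B\Big)\le2^{-B}e^{B/2}\le e^{-B/6}\le\delta .$$

Outside this event, the runs with and without the refusal rule coincide. ∎

### A.4 Proof of Corollary 1

Let $\Theta$ be a $1/T$-net of the unit ball, of size at most $(3T)^d$. For each $(\theta,\theta')\in\Theta^2$, form a hypothesis whose policy is greedy for $\phi^\top\theta$ and whose calibrator is $R^p-\phi^\top\theta'$, clipped to $[0,1]$. Then $\log N\le2d\log(3T)$ and $C=K$.

Take the net points nearest to $\theta_c$ and $\theta_b$. The resulting policy is within $2/T$ of optimal in every round. Clipping cannot increase the error, so $e_{t,j}\le\tau_\star^2+T^{-2}$. Apply Theorem 1 to this hypothesis. ∎

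## B Proof of Theorem 2

We use Pinsker's inequality and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ for Bernoulli laws. We also use the chain rule: if two environments differ only in one reward law, the divergence between the observed histories is the expected number of observations from that law times its divergence.

### B.1 Proof of Theorem 2 (i)

**Step 1: Construction.** Fix $\alpha,\Delta\in[0,1/2]$ and $\theta\in\{0,\dots,K\}^n$. Contexts are uniform on $[n]$. In context $x$, the loss $1-R^c$ of action $a\in[K]$ is Bernoulli$(\alpha)$ if $a=\theta_x$, and Bernoulli$(\alpha+\Delta)$ otherwise. The judge always reports $1-\alpha$.

For $\theta\in[K]^n$, the policy $\pi_\theta(x)=\theta_x$ is optimal and has error $\alpha(1-\alpha)T$. Let $A_t(x)$ be the action that the learner, with its random seed, would play in round $t$ on context $x$. Then

$$\mathbb E_\theta\mathrm{Reg}(\pi_\theta)=\frac\Delta n\sum_{t,x}\Pr\nolimits_\theta\big(A_t(x)\ne\theta_x\big).$$

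**Step 2: Information in one context.** Let $b=8B/n$, and let $F_x$ be the event that context $x$ is audited more than $b$ times. For every $\theta$, we have $\frac1n\sum_x\Pr_\theta(F_x)\le1/8$.

Fix $t$, $x$ and the coordinates of $\theta$ other than $x$. Stop the interaction just before it would reveal label number $\lfloor b\rfloor+1$ in context $x$. Let $\mathbb P_a$ be the law of the stopped interaction, including the seed, when $\theta_x=a$. Let $n_a$ be the expected number of labels of $(x,a)$ under $\mathbb P_0$, so that $\sum_an_a\le b$.

Couple the runs under $\mathbb P_0$ and $\mathbb P_a$ so that each such label differs with probability $\Delta$. This gives $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\Delta n_a$. If $\alpha>0$, the chain rule and Pinsker's inequality also give $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\Delta\sqrt{n_a/\alpha}$. By Jensen's inequality,

$$\frac1K\sum_{a=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\Delta\min\Big\{\frac bK,\sqrt{\frac b{K\alpha}}\Big\}.\tag{11}$$

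The events $\{A_t(x)=a\}\setminus F_x$ are disjoint and are determined by the stopped interaction. Suppose the right side of (11) is at most $1/8$. Averaging over $x$ and uniform $\theta\in[K]^n$ then gives

$$\Pr\big(A_t(x)=\theta_x\big)\le\frac18+\frac1K+\frac18\le\frac34 .$$

So some $\theta$ has expected regret at least $\Delta T/4$.

**Step 3: Three choices of parameters.** Each choice below makes the right side of (11) at most $1/8$ and keeps the error of $\pi_\theta$ at most $\epsilon T$.

- Take $\alpha=0$ and $\Delta=\min\{\frac12,\frac{Kn}{64B}\}$.
- If $\epsilon>0$, take $\alpha=\epsilon/2$ and $\Delta=\min\{\frac12,\frac1{32}\sqrt{Kn\epsilon/B}\}$.
- Let the judge instead report $R^c$ itself, so that its error is zero. The learner then has the information of $T$ audits, and Step 2 applies with $B=T$. Take $\alpha=\frac12$ and $\Delta=\min\{\frac12,\frac1{32}\sqrt{Kn/T}\}$.

The largest of the resulting bounds proves the claim. ∎

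### B.2 Proof of Theorem 2 (ii)

**Step 1: Construction.** Let $n=\lceil\sqrt B\rceil$, and let the contexts cycle through $[n]$. The two actions are *safe* and *risky*. For $\theta\in\{0,\dots,n\}$, policy $\pi_\theta$ plays risky exactly when $x=\theta$.

Call a round *quiet* if $p_t\le2B/T$. The environment can compute $p_t$ from the history and $x_t$. Environment $\theta$ is defined as follows.

- In a round that is not quiet, both actions have reward and score $1/2$.
- In a quiet round, safe has reward and score $1/2$. Risky has score $1$ and reward $\mathbf 1\{x_t=\theta\}$.

Thus $\pi_\theta$ is optimal in every round and has error zero. Let $r_\theta=\mathbb E_\theta\mathrm{Reg}(\pi_\theta)$. If all rounds are quiet, these environments are oblivious.

**Step 2: Checking a context is costly.** Let $S_x$ and $Y_x$ count the quiet rounds with context $x$ in which the learner plays safe and risky, respectively. Since $\mathbb E_0\sum_tp_t\le B$, the expected number of rounds that are not quiet is at most $T/2$. Hence

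$$\sum_x\mathbb E_0(S_x+Y_x)\ge\frac T2,\qquad r_0=\frac12\sum_x\mathbb E_0Y_x .$$

Let $D_x$ be the event that a risky play is audited in a quiet round with context $x$. Because the learner is action-blind, $\Pr_0(D_x)\le(2B/T)\,\mathbb E_0Y_x$.

With a common seed, the runs in environments $0$ and $x$ coincide outside $D_x$. Also $S_x\le\lceil T/n\rceil\le2T/n$. Therefore

$$r_x\ge\frac12\mathbb E_0\big[S_x\mathbf 1_{D_x^c}\big]\ge\frac12\Big(\mathbb E_0S_x-\frac{4B}n\mathbb E_0Y_x\Big).$$

**Step 3: Regret lower bound.** Summing over $x$ gives

$$\sum_{x=1}^nr_x\ge\frac12\Big(\frac T2-2r_0-\frac{8B}nr_0\Big)\ge\frac12\Big(\frac T2-10\sqrt B\,r_0\Big).$$

If $r_0<T/(40\sqrt B)$, the sum exceeds $T/8$. Some $x$ then has $r_x\ge T/(8n)\ge T/(16\sqrt B)$. ∎

### B.3 Proof of Theorem 2 (iii)

Let $\Delta=1/(8\sqrt B)$. Arm 1 has reward and score $1/2$. Arm 2 always has score $1/2+\Delta$. Its reward is Bernoulli$(1/2+\Delta)$ in the first environment and Bernoulli$(1/2-\Delta)$ in the second. The judge is therefore unbiased on both arms in the first environment, and exact on the optimal arm in the second.

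The divergence between the histories is at most $4B\Delta^2/(1/4-\Delta^2)\le1/2$, so their total variation distance is at most $1/2$. Let $N_2$ count the plays of arm 2. The two expected regrets sum to

$$\Delta\big(T-\mathbb E_{\rm first}N_2+\mathbb E_{\rm second}N_2\big)\ge\Delta T/2 .$$

One of them is at least $\Delta T/4=T/(32\sqrt B)$. ∎
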